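# The Sharp Radius of Local Convergence of Quasi-Newton Methods with Component-wise Dampings

Claude

*Autonomous unpublished manuscript*

**Abstract** Yabe and Yamashita proved local convergence of quasi-Newton methods with component-wise dampings when all step sizes tend to one rapidly. We determine how far this condition can be relaxed for the PSB update and, under positive definiteness, for the convex Broyden class. Let all step sizes lie in $[\alpha,1]$, and let those of the variables covered by the update differ from each other by a relative amount at most $\eta$. For a regular solution, a Lipschitz continuous Jacobian and a good initial matrix, we prove convergence from a ball whose radius is of order $\min\{1,\sqrt\alpha/\eta\}$. Adversarial step sizes for a fixed system of three equations show that this order is sharp in both parameters. For primal-dual interior point methods, a common step size for the primal variables therefore gives a radius independent of the damping. In contrast, for every fixed $\eta>0$, the radius is only of order $\sqrt\alpha$ on a problem with two variables whose Lagrangian has the identity as its Hessian at the solution.

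## 1. Introduction

We study the step sizes of primal-dual interior point quasi-Newton methods for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\ x\ge0 .\tag{1.1}$$

Let $L(x,y,z)=f(x)-y^Tg(x)-z^Tx$. These methods linearize the equations $\nabla_xL=0$, $g(x)=0$, $x_iz_i=\mu_k$, replace $\nabla_x^2L$ by a matrix $G_k$, and shorten the resulting step. Their local convergence was analyzed by Yamashita and Yabe [14] and by Martínez, Parada and Tapia [11].

Yabe and Yamashita [13] placed these methods in a general framework. Consider a square system $r(w)=0$, partitioned conformably as $w=(u,v)$ and $r=(r_1,r_2)$, and put $H(w)=\nabla_ur_1(w)$. Their algorithm, combined with a secant update, is as follows.

**Algorithm X**

Given $w_0$ and a symmetric matrix $G_0$, repeat the following for $k=0,1,2,\dots$.

Step 1. Solve $J_k\Delta w_k=-r(w_k)+p_k$. Here $p_k$ is a perturbation, and $J_k$ is the Jacobian $\nabla r(w_k)$ with the block $H(w_k)$ replaced by $G_k$.

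Step 2. Choose step sizes $\alpha_{ik}\in(0,1]$ and set $w_{k+1}=w_k+\Lambda_k\Delta w_k$, where $\Lambda_k=\mathrm{diag}(\alpha_{ik})$.

Step 3. Update $G_k$ with $s_k=u_{k+1}-u_k$ and $q_k=r_1(u_{k+1},v_{k+1})-r_1(u_k,v_{k+1})$. If $s_k=0$, keep $G_k$. □

Throughout, Step 3 uses either the PSB update

$$G_+=G+\frac{(q-Gs)s^T+s(q-Gs)^T}{s^Ts}-\frac{s^T(q-Gs)}{(s^Ts)^2}ss^T\tag{1.2}$$

or the convex Broyden class

$$G_+=G-\frac{Gss^TG}{s^TGs}+\frac{qq^T}{q^Ts}+\phi\,(s^TGs)\Big(\frac q{q^Ts}-\frac{Gs}{s^TGs}\Big)\Big(\frac q{q^Ts}-\frac{Gs}{s^TGs}\Big)^T\tag{1.3}$$

with any prescribed sequence $\phi_k\in[0,1]$. This class includes BFGS and DFP.

The theory in [13] requires $\|\Lambda_k-I\|$ to be bounded by a multiple of a positive power of $\|r(w_k)\|$. Some condition of this kind is needed for fast convergence, but one might expect shorter steps to be harmless for convergence itself. For the Newton method they are harmless, by the maximum norm argument used for asynchronous iterations [1], [6]. We show that for secant updates they are not.

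We call the step sizes **$(\alpha,\eta)$-admissible**, where $0<\alpha\le1$ and $0\le\eta\le1$, if for every $k$

$$\alpha\le\alpha_{ik}\le1\ \text{ for all } i,\qquad \alpha_{ik}\ge(1-\eta)\alpha_{jk}\ \text{ for all components } i,j \text{ of } u .\tag{1.4}$$

For such step sizes, the bounded deterioration argument of Broyden, Dennis and Moré [2], which is used in [13], gives a radius of convergence of order $\alpha$. We prove that the worst-case radius has the exact order

$$\min\{1,\sqrt\alpha/\eta\},\tag{1.5}$$

read as $1$ when $\eta=0$. Thus the radius stays bounded away from zero as $\alpha\to0$ precisely when $\eta=O(\sqrt\alpha)$.

Explicit neighbourhoods of convergence for unconstrained minimization with unit steps are given in [7] and [12]. Nonconvergence examples for BFGS and DFP, such as [4] and [10], concern line searches with a single step size. We know of no earlier sharp result for component-wise dampings. Our examples start arbitrarily near a regular solution, and their matrices remain bounded and uniformly positive definite. Their step sizes are chosen adversarially, and we do not claim that a particular line search produces them.

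Section 2 proves convergence within the radius (1.5), and Section 3 proves sharpness. Section 4 treats problem (1.1). Two matrix lemmas are proved in the Appendix.

## 2. General theory on damped quasi-Newton methods

We write $\|\cdot\|$ for the $l_2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the maximum norm of a vector. Let $r(w^*)=0$ and $H^*=H(w^*)$. Our assumptions are:

(H1) $\nabla r$ is Lipschitz continuous near $w^*$, and $\nabla r(w^*)$ is nonsingular.

(H2) $H(w)$ is symmetric. If (1.3) is used, $H^*$ is positive definite.

Put $\Phi(G,R)=\|G-R\|_F^2$ for (1.2), and $\Phi(G,R)=\|R^{-1/2}GR^{-1/2}-I\|_F^2$ for (1.3). The first lemma says that $\Phi$ deteriorates only by the square of the error in the secant equation. It is a variant of the estimates in [2], [3] and [5].

**Lemma 1** *There are a neighbourhood $\mathcal N$ of $H^*$ among the symmetric matrices and constants $c_0,C_0>0$ such that, for $G,\bar H,R\in\mathcal N$, $s\ne0$ and $q=\bar Hs$,*

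$$\Phi(G_+,R)\le\Phi(G,R)-c_0\frac{\|Gs-q\|^2}{\|s\|^2}+C_0\|\bar H-R\|^2 .$$

We shall apply Lemma 1 with a matrix $R$ that moves along a short path. For a sequence of vectors $a=(a_0,\dots,a_l)$ and numbers $b_k\ge0$, define

$$\mathrm{Var}(a)=\sum_{k<l}|a_{k+1}-a_k|,\qquad \mathrm{Var}_b(a)=\min\{\mathrm{Var}(a'):|a_k-a'_k|\le b_k\text{ for all }k\}.$$

The idea of discarding oscillations below a tolerance comes from the play operator of hysteresis theory [9].

**Lemma 2** *If $w_{k+1}=w_k+\Lambda_k(T_k-w_k)$ with diagonal matrices $0\le\Lambda_k\le I$, then*

$$\mathrm{Var}_b(w)\le C\{|w_0-T_0|+\mathrm{Var}_b(T)+\mathrm{Var}(b)\},$$

*where $C$ depends only on the dimension.*

Proof. It suffices to treat one component. Let $T'$ attain $\mathrm{Var}_b(T)$, and put

$$S_k(a)=\mathrm{sign}(a)\max\{|a|-b_k,0\},\qquad D_k=S_k(w_k-T'_k).$$

The sequence $T'+D$ is within $b$ of $w$. Since $S_k$ is monotone, $\tilde D_k=S_k(w_{k+1}-T'_k)$ lies between $D_k$ and $S_k(T_k-T'_k)=0$. Moreover,

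$$|D_{k+1}-\tilde D_k|\le m_k\equiv|T'_{k+1}-T'_k|+|b_{k+1}-b_k| .$$

Hence $|D_{k+1}-D_k|\le|D_k|-|D_{k+1}|+2m_k$. Summing this and using $|D_0|\le|w_0-T_0|$ gives the result. □

**Theorem 1** *Suppose that (H1) and (H2) hold. There are constants $c,C,\delta>0$, independent of $\alpha$ and $\eta$, with the following property. Let $p_k\to0$ and*

$$\varepsilon=\|w_0-w^*\|+\sum_{k=0}^\infty\|p_{k+1}-p_k\| .$$

*Assume that the step sizes are $(\alpha,\eta)$-admissible and that*

$$\|G_0-H^*\|\le\delta,\qquad \varepsilon\le c\min\{1,\sqrt\alpha/\eta\}.$$

*(a) Algorithm X is well defined, $w_k\to w^*$, and for all $k$*

$$\|w_k-w^*\|\le C\varepsilon,\qquad \|G_k-H^*\|^2\le C\Big(\|G_0-H^*\|^2+\varepsilon+\frac{\varepsilon^2\eta^2}{\alpha}\Big).\tag{2.1}$$

*(b) If $\eta=0$, the bound $\alpha_{ik}\ge\alpha$ may be replaced by $\sum_k\alpha_{ik}=\infty$ for each $i$.*

*(c) If also $\Lambda_k\to I$ and $\|p_k\|=o(\|r(w_k)\|)$, the convergence is Q-superlinear.*

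Proof. Let $w^*=0$, and fix a small $\delta_1>0$. We assume that $\|G_k-H^*\|\le\delta_1$ for $k\le l$ and prove (2.1) for $k=l+1$. No constant below depends on $l$, $\alpha$ or $\eta$. For small $c$ and $\delta$, (2.1) then gives $\|G_{l+1}-H^*\|\le\delta_1$, which closes the induction.

*The iterates.* Let $w_k^*$ be the solution of $r(w)=p_k$ near $0$, and put

$$\nu_k=|w^*_{k+1}-w^*_k|+|p_{k+1}-p_k| .$$

The inverse function theorem gives $|w_k^*|\le C\varepsilon$ and $\sum\nu_k\le C\varepsilon$. Put $T_k=w_k+\Delta w_k$. For $w_k$ near $0$ and $\delta_1$ small, $J_k^{-1}$ exists and is bounded, and

$$|T_k-w_k^*|=\big|J_k^{-1}\{J_k(w_k-w_k^*)-r(w_k)+r(w_k^*)\}\big|\le\tfrac12|w_k-w_k^*| .\tag{2.2}$$

Applying (2.2) to each component, we obtain inductively $|w_k-w_k^*|\le\varepsilon_k$, where

$$\varepsilon_0=|w_0-w_0^*|,\qquad\varepsilon_{k+1}=(1-\alpha/2)\varepsilon_k+\nu_k .$$

This recursion gives

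$$\varepsilon_k\le C\varepsilon,\qquad\sum\varepsilon_k\le C\varepsilon/\alpha,\qquad\sum|\varepsilon_{k+1}-\varepsilon_k|\le C\varepsilon .\tag{2.3}$$

In particular, $|w_k|\le C\varepsilon$ for $k\le l+1$, and $|\Delta w_k|\le2\varepsilon_k$ for $k\le l$.

*The deviation from the Newton step.* Put $N_k(w)=w-\nabla r(w)^{-1}(r(w)-p_k)$ and $E_k=G_k-H(w_k)$. Then

$$T_k=N_k(w_k)+\xi_k,\qquad\xi_k=-\nabla r(w_k)^{-1}\begin{pmatrix}E_k\Delta u_k\\0\end{pmatrix}.$$

For $w,w'=O(\varepsilon)$, assumption (H1) gives

$$|N_k(w)-N_k(w')|\le C\varepsilon|w-w'|,\qquad|N_{k+1}(w)-N_k(w)|\le C\nu_k .\tag{2.4}$$

Let $\bar\alpha_k$ be the largest step size among the components of $u$. We have

$$\Delta u_{k+1}=(1/\bar\alpha_k-1)s_k+(\Delta u_k-s_k/\bar\alpha_k)+(T_{k+1}-T_k)_u .$$

Here $|s_k|/\bar\alpha_k\le|\Delta u_k|$, and the second term has norm at most $\eta|\Delta u_k|$ by (1.4). The secant equation gives $E_{k+1}s_k=O(|s_k|^2)$. Therefore, for $k<l$,

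$$|\xi_{k+1}|\le C\varepsilon|s_k|+C\eta\varepsilon_k+C(\delta_1+\varepsilon)|T_{k+1}-T_k| .$$

By (2.4),

$$|T_{k+1}-T_k|\le|\xi_{k+1}|+|\xi_k|+C\varepsilon|w_{k+1}-w_k|+C\nu_k .$$

For small $\delta_1$ and $c$, these inequalities yield

$$|\xi_{k+1}|\le\tfrac12|\xi_k|+C_1(\eta\varepsilon_k+\varepsilon|w_{k+1}-w_k|+\nu_k).\tag{2.5}$$

*A short path near the iterates.* Define $b_0=0$ and $b_{k+1}=\frac34b_k+4C_1\eta\varepsilon_k$. By (2.3),

$$b_k\le C\varepsilon,\qquad\mathrm{Var}(b)\le C\varepsilon,\qquad\sum b_k^2\le C\varepsilon^2\eta^2/\alpha .\tag{2.6}$$

Let $w'$ attain $\Omega=\mathrm{Var}_b(w_0,\dots,w_l)$. Then

$$|w_{k+1}-w_k|\le|w'_{k+1}-w'_k|+3b_{k+1}\qquad(k<l).\tag{2.7}$$

Put $\zeta_k=\max\{|\xi_k|-b_k/2,0\}$. Note that $b_k/4+C_1\eta\varepsilon_k\le b_{k+1}/3$. If $3C_1\varepsilon\le1/6$, then (2.5) and (2.7) give

$$\zeta_{k+1}\le\tfrac12\zeta_k+C_1(\varepsilon|w'_{k+1}-w'_k|+\nu_k).$$

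Hence $\sum\zeta_k\le C\varepsilon(1+\Omega)$. For small $\varepsilon$, (2.4) also gives $|T_k-N_k(w'_k)|\le b_k+\zeta_k$, so that

$$\mathrm{Var}_b(T)\le\mathrm{Var}\big(\{N_k(w'_k)\}\big)+2\sum\zeta_k\le C\varepsilon(1+\Omega).$$

Lemma 2 now yields $\Omega\le C\varepsilon(1+\Omega)$. Since $\Omega$ is finite, we conclude that $\Omega\le C\varepsilon$.

*The matrices.* Put $R_k=H(w'_k)$ and $\bar H_k=\int_0^1H(u_k+ts_k,v_{k+1})\,dt$. Then $q_k=\bar H_ks_k$ and

$$\|\bar H_k-R_k\|\le C(b_k+|w_{k+1}-w_k|).$$

Using (2.6) and (2.7) for $k<l$, and the bound $C\varepsilon$ for $k=l$, we get

$$\sum_{k\le l}\|\bar H_k-R_k\|^2\le C\varepsilon^2(1+\eta^2/\alpha).$$

Apply Lemma 1 at step $k$ with $R=R_k$. Since $\Phi$ is Lipschitz continuous in $R$, the changes of $R$ cost at most $C\Omega$ in total. Thus

$$\Phi(G_{l+1},R_l)+c_0\sum_{k\le l,\ s_k\neq0}\frac{\|G_ks_k-q_k\|^2}{\|s_k\|^2}\le\Phi(G_0,R_0)+C\Big(\varepsilon+\frac{\varepsilon^2\eta^2}\alpha\Big).\tag{2.8}$$

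As $R_k-H^*=O(\varepsilon)$, this proves (2.1). Convergence follows from $\varepsilon_k\to0$ and $w_k^*\to0$. This proves (a).

In case (b), each finite part of the run is $(\alpha,0)$-admissible for some $\alpha$, so (2.1) and (2.2) remain valid. The divergence of the sums gives $\limsup|w_k|\le\limsup|T_k|$, whereas (2.2) gives $\limsup|T_k|\le\frac12\limsup|w_k|$. Hence $w_k\to0$.

In case (c), (2.8) and $\Lambda_k\to I$ give $E_k\Delta u_k=o(|\Delta w_k|)$. Also $\Delta w_k=O(|w_k|)$ and $N_k(w_k)=o(|w_k|)$. Therefore

$$w_{k+1}=N_k(w_k)+\xi_k-(I-\Lambda_k)\Delta w_k=o(|w_k|).\qquad\square$$

## 3. Sharpness of the radius of convergence

### 3.1. Deterioration of the matrices in two dimensions

In both of our examples, $u$ has two components, and there is a scalar variable $v$ such that

$$q_k=H(v_{k+1})s_k,\qquad H(v)=\mathrm{diag}(1+v,1).\tag{3.1}$$

We drop the index $k$ and mark the next iterate by $+$. Put $\mathbf t(\theta)=(\cos\theta,\sin\theta)^T$ and $\mathbf n(\theta)=(-\sin\theta,\cos\theta)^T$. After a step parallel to $\mathbf t(\theta)$, the secant equation forces

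$$G=H(v)-d\,\mathbf n(\theta)\mathbf n(\theta)^T\tag{3.2}$$

for some number $d$. Our initial matrices also have this form. We call $(u,v,d,\theta)$ the *state*, where $\theta$ matters only modulo $\pi$. We write

$$u=\|u\|\mathbf t(\chi),\quad\tau=\theta-\chi,\quad\omega=\frac d{1-d},\quad\Delta\theta=\theta_+-\theta,\quad(U,V)=(u+\Delta u,v+\Delta v).$$

To measure $d$, we use the following quantities, with $\mathbf t=\mathbf t(\theta)$ and $\mathbf n=\mathbf n(\theta)$:

- for (1.2), $\Psi=\mathbf n^TG\mathbf n$ and $\psi(d)=1-d$;
- for (1.3), $\Psi=\log(\det G/\mathbf t^TG\mathbf t)$ and $\psi(d)=\log(1-d)$.

**Lemma 3** *Let $d$ range over a compact subset of $[0,1)$, and let $|v|$ and $|v_+|$ be small. Then $\Psi=\psi(d)+O(|v|)$ and*

$$\Psi_+-\Psi=v(\sin^2\theta_+-\sin^2\theta)+O\big((\Delta\theta)^2+v^2|\Delta\theta|+(v_+-v)^2\big).\tag{3.3}$$

*Moreover, up to additive errors $O(|v|+|v_+|)$,*

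$$d_+\ge d\cos^2\Delta\theta,\qquad\omega_+\le\omega\cos^2\Delta\theta .\tag{3.4}$$

Unequal step sizes $\alpha_1,\alpha_2$ for $u$ allow us to steer the step. Let $-\Delta u$ have polar angle $\theta'$. The ratio $\alpha_2/\alpha_1=\tan\theta_+/\tan\theta'$ gives $-s$ the polar angle $\theta_+$. The derivative of $\log|\tan\theta|$ is $2/\sin2\theta$. Hence this ratio lies between $\exp(-\eta)$ and $\exp(\eta)$, and is allowed by (1.4), provided that

$$|\theta_+-\theta'|\le\eta/6\quad\text{and}\quad|\sin2\theta|\ge1/3\ \text{ for all }\theta\text{ between }\theta'\text{ and }\theta_+ .\tag{3.5}$$

Such a step is called *short* if $\min\{\alpha_1,\alpha_2\}=\alpha$. In that case $\max\{\alpha_1,\alpha_2\}\le3\alpha$. The step size $\alpha_v$ of $v$ is $\alpha$ unless stated otherwise.

The next lemma is the core of both examples. We swing $\theta$ back and forth and reset $v$ at the turning points, so that the first term in (3.3) is negative on both swings. Slow swings make the terms $(\Delta\theta)^2$ negligible. The fact that slowly turning projections lose little is familiar from other constructions, for example [8].

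We call a state *aligned* if $\theta=\chi$ and $|v|\le\|u\|h$, where $h>0$ will be the amplitude of the swing.

**Lemma 4** *Let $0<d_0\le d_1<1$, $B\ge1$ and $\gamma>0$. There is a $\kappa>0$ such that the following holds whenever $0<\eta\le1$ and*

$$\rho\le\kappa,\qquad h\le\kappa\eta,\qquad\alpha\le\kappa(\rho h)^2 .\tag{3.6}$$

*Start from an aligned state with $u=\rho\mathbf t(\chi_0)$, $|\sin2\chi_0|\ge3/8$ and $d_0\le d\le d_1$. Let $\mathcal R$ be the set of states with*

$$\frac\rho2\le\|u\|\le2\rho,\quad|\chi-\chi_0|\le\frac h2,\quad|\theta-\chi_0|\le h,\quad|v|\le B\rho h,\quad\frac{d_0}2\le d\le\frac{1+d_1}2 .$$

*Assume that on $\mathcal R$ the matrix $J$ is nonsingular and*

$$\|U\|,|V|\le B\rho h,\qquad\pm V\sin2\chi_0\ge\rho h/B\ \text{ if }\ \theta=\chi_0\pm h .\tag{3.7}$$

*Then finitely many admissible steps lead, within $\mathcal R$, to a state with $|d-d_1|\le\gamma$ and $\big|\|u\|-\rho\big|\le\gamma\rho$. The final $\theta$ may be prescribed in $[\chi_0-h,\chi_0+h]$, and the final state depends continuously on it.*

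Proof. All constants depend only on $d_0$, $d_1$ and $B$. On $\mathcal R$, the vector $-\Delta u=u-U$ has length at most $3\rho$ and polar angle $\chi_0+O(h)$. By (3.5), a short step can therefore be given any angle in $[\chi_0-h,\chi_0+h]$. Every step below is short. The bound $|v|\le B\rho h$ is preserved because $v_+$ lies between $v$ and $V$.

First take a step with $\theta_+=\chi_0-h$. Then repeat the following cycle, where the integer $N$ is chosen below.

1. Take one step with $\theta$ unchanged and $\alpha_v=1$.
2. Take $N$ steps, each increasing $\theta$ by $2h/N$.
3. Take one step with $\theta$ unchanged and $\alpha_v=1$.
4. Take $N$ steps, each decreasing $\theta$ by $2h/N$.

Suppose that $N\alpha\le1/(4B^2)$. During part 2 or part 4, $v$ moves by at most $2N\alpha B\rho h\le\rho h/(2B)$. By (3.7), $v\sin2\chi_0$ is then at most $-\rho h/(2B)$ in part 2 and at least $\rho h/(2B)$ in part 4.

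The function $\sin^2\theta$ is monotone on $[\chi_0-h,\chi_0+h]$, with increment $\sin2\chi_0\sin2h$. Summing (3.3), we find that the change of $\Psi$ over a cycle is at most

$$-\frac{\rho h^2}B+C\Big(\frac{h^2}N+\rho^2h^2\Big).$$

Take $N=\lceil4CB/\rho\rceil$. For small $\kappa$, the condition on $N\alpha$ holds, and each cycle decreases $\Psi$ by at least $\rho h^2/(2B)$.

Stop after the first cycle that ends with $\Psi\le\psi(d_1)$, and take one last step with the prescribed angle. Within a cycle, and in the first and last steps, $\Psi$ varies by $O(h^2)$. Since $\Psi=\psi(d)+O(\rho h)$, we have $d_0-O(h)\le d\le d_1+O(h)$ throughout, and $d=d_1+O(h)$ at the end.

There are $O(1/(\rho h^2))$ cycles and thus $O(1/(\rho h)^2)$ steps. By (3.6), the total length of the steps of $u$ is $O(\kappa\rho)$. Each makes an angle at most $h$ with $-\mathbf t(\chi_0)$. Hence $\|u\|=\rho+O(\kappa\rho)$ and $\chi=\chi_0+O(\kappa h)$.

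These estimates apply to every initial part of the run. For small $\kappa$, they show by induction that the run stays in $\mathcal R$. Continuity holds because only the last step depends on the prescribed angle. □

### 3.2. A nonconvergent example

Consider the system

$$r_1(u,v)=\begin{pmatrix}(1+v)u_1\\u_2\end{pmatrix}=0,\qquad r_2(u,v)=v-u_2=0 .\tag{3.8}$$

Its only solution is $w^*=0$. It satisfies (H1), (H2) and (3.1), with $H^*=I$. We take $p_k=0$.

**Theorem 2** *For every $\delta\in(0,1/2]$ there are $A,\rho_0>0$ with the following property. Let $\alpha,\eta\in(0,1]$ and*

$$A\sqrt\alpha/\eta\le\varepsilon\le\rho_0 .$$

*Apply Algorithm X to (3.8), starting from $u_0=\varepsilon\mathbf t(\pi/4)$, $v_0=0$ and $G_0=I-\delta\,\mathbf n(\pi/4)\mathbf n(\pi/4)^T$. Then there are $(\alpha,\eta)$-admissible step sizes for which the run is well defined and $\rho_0/2\le\|u_k\|\le2\rho_0$ for all large $k$. The matrices $G_k$ are bounded and uniformly positive definite.*

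Proof. The linear system in Step 1 is equivalent to $V=U_2$ and

$$(G+u_1e_1e_2^T)U=d\|u\|\sin\tau\,\mathbf n(\theta)+u_1ve_1,$$

where $e_1,e_2$ are the coordinate vectors. For $d\ge0$ bounded away from $1$ and small $u,v$, it is nonsingular and

$$U=\omega\|u\|\sin\tau\,\mathbf n(\theta)+O\big(\|u\||v|+\|u\|^2|\tau|\big),\qquad V=U_2 .\tag{3.9}$$

Let $K$ be a large absolute constant, and put $d_1=K^4/(1+K^4)$. Put $d_0=\min\{\delta,d_*\}$, where $d_*>0$ depends only on $K$ and is specified in Stage 4. Let $\Theta=[\pi/16,7\pi/16]$. On $\Theta$ we have $\sin2\theta\ge3/8$ and $\cos\theta>1/6$. By (3.9), condition (3.7) holds for all $\chi_0\in\Theta$, with a fixed $B$, when $\rho$ and $h$ are small.

We choose $\gamma$ small, then $\kappa$ small, and assume (3.6). The notation $o(1)$ refers to these choices and is uniform in $\alpha$, $\eta$ and $\rho$. Take $h=2^{1-m}K^{-3}$, with the integer $m\ge1$ chosen so that $\kappa\eta/2<h\le\kappa\eta$.

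Call a state *standard of size $\rho$* if it is aligned, $\|u\|=\rho$, $\chi\in\Theta$ and $d_0\le d\le d_1$. We claim that from such a state one can reach a standard state of any size $\rho'\in[\rho,1.1\rho]$, keeping $\rho/2\le\|u\|\le2\rho$ and $0\le d\le(1+d_1)/2$.

*Stage 1: increasing $d$.* Apply Lemma 4, leaving the final angle free.

Stages 2–4 will consist of one long step and $O(\log(1/h))$ *plain* steps, that is, steps with $\Lambda=\alpha I$. Each of these steps changes $v$ by $O(\alpha\rho)$, so $v=O(\rho h)$ throughout. The errors in (3.4) thus sum to $O(\rho h\log(1/h))=o(1)$. The plain steps move $u$ by $o(\rho)$ in total.

By (3.9), up to an error $O(\rho(|\tau|+h))$,

$$\begin{aligned}-\Delta u/\|u\|&=\cos\tau\,\mathbf t(\theta)-(1+\omega)\sin\tau\,\mathbf n(\theta)\\&=(1+\omega\sin^2\tau)\mathbf t(\chi)-\omega\sin\tau\cos\tau\,\mathbf n(\chi).\end{aligned}\tag{3.10}$$

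We normalize $\theta$ so that $|\tau|\le\pi/2$. A plain step changes $\chi$ by $O(\alpha)$, and therefore

$$\tan\tau_+=-\frac{\omega\sin\tau\cos\tau}{1+\omega\sin^2\tau}+O\big(\rho(|\tau|+h)\big).\tag{3.11}$$

*Stage 2: increasing $|\tau|$.* Take $m$ plain steps. Let $\tau_j$ be the value of $\tau$ after $j$ of them, and put $h_j=2^{j-1}h$. We construct nested closed intervals $I_0\supset\dots\supset I_m$ of values of the free angle such that $\tau_j(I_j)=[-h_j,h_j]$.

The interval $I_0$ exists by continuity, because $|\chi-\chi_0|\le h/2$. Suppose that $I_j$ has been found. On $I_j$, the first $j$ steps satisfy

$$\sum(\Delta\theta)^2\le\sum_{i<j}(h_i+h_{i+1})^2+o(1)\le3K^{-6}+o(1).$$

Hence (3.4) gives $K^4/2\le\omega\le2K^4$. Where $\tau_j=\pm h_j$, (3.11) then gives $\mp\tau_{j+1}\ge2h_j$. The intermediate value theorem provides $I_{j+1}$.

We can therefore end this stage with either of the values $\tau=\pm K^{-3}$. Choose the plus sign if $\chi_0\le\pi/4$, and the minus sign otherwise.

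*Stage 3: the long step.* Now $\Delta u/\|u\|=\pm M\mathbf n(\chi)+O(1)$, where $K/3\le M\le2K$ and the implied constant is absolute. Thus $\Delta u$ is long and almost perpendicular to $u$. A common step size $\alpha_1=\alpha_2$ of order $1/K$ changes $\chi$ by exactly $\pm\pi/6$. Afterwards,

$$\|u\|=\big(2/\sqrt3+O(1/K)\big)\rho,\qquad|\tau|=\pi/3+O(1/K).$$

For large $K$ we have $1.15\rho<\|u\|<1.16\rho$. Also, $\chi$ lies within $o(1)$ of $[\pi/12,5\pi/12]$, which is interior to $\Theta$.

*Stage 4: decreasing $|\tau|$.* Take one plain step. By (3.4), (3.10) and (3.11),

$$\omega_+\le\frac{\omega}{1+(1+\omega)^2\tan^2\tau}+o(1)\le\frac1{10},\qquad|\tan\tau_+|\le|\cot\tau|+o(1)\le1 .$$

Continue with plain steps while $|\tau|>h$. During these steps $\omega\le1/8$, so (3.11) gives $|\tau_+|\le|\tau|/2$. Their number is thus $O(\log(1/h))$.

We also need a lower bound on $d$. For the long step and the step after it, (3.10) gives $|\cos\Delta\theta|\ge1/(5K^4)$. The later steps, numbered $j=0,1,\dots$, have $|\Delta\theta|\le1.6|\tau|\le0.4\pi\,2^{-j}$. So the product of all factors $\cos^2\Delta\theta$ in Stages 3 and 4 is at least a positive number depending only on $K$. Call this number $4d_*$. By (3.4), this stage ends with $d\ge2d_*$.

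*Stage 5: alignment.* Now $\|U\|\le\rho h/2$ by (3.9). Take one step with $\theta_+=\chi$ and $\alpha_v=1$, of the length that gives $\|u_+\|=\rho'$. Condition (3.5) holds, and $\alpha_1,\alpha_2\in[0.03,0.2]$. The step changes $d$ by $o(1)$ and gives $|v_+|\le\rho'h$. The new state is standard, which proves the claim.

Finally, take $\rho_0=\kappa$ and $A=2\kappa^{-3/2}$. Then (3.6) holds for all $\rho\in[\varepsilon,\rho_0]$. The initial state is standard of size $\varepsilon$. Repeated use of the claim with $\rho'=\min\{1.1\rho,\rho_0\}$ proves the theorem. □

Let $R_\delta(\alpha,\eta)$ be the supremum of those $\varepsilon$ for which every $(\alpha,\eta)$-admissible run with $p_k=0$, $\|w_0-w^*\|\le\varepsilon$ and $\|G_0-H^*\|\le\delta$ is well defined and converges to $w^*$.

**Corollary 1** *For system (3.8) and every sufficiently small $\delta>0$, there are $c,C>0$ such that*

$$c\min\{1,\sqrt\alpha/\eta\}\le R_\delta(\alpha,\eta)\le C\min\{1,\sqrt\alpha/\eta\}$$

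*for all $\alpha\in(0,1]$ and $\eta\in[0,1]$.*

Proof. The lower bound is Theorem 1. If $A\sqrt\alpha/\eta\le\rho_0$, the upper bound is Theorem 2. Otherwise it follows from $R_\delta\le2/\delta$. Indeed, with the matrix $G_0$ of Theorem 2, $J_0$ is singular at $w_0=(2(1-\delta)/\delta,0,0)$. □

## 4. Convergence and nonconvergence of primal-dual interior point methods

The interior point method for (1.1) is Algorithm X with the two blocks $x$ and $(y,z)$, and with

$$r=(\nabla_xL,\ g,\ XZe),\qquad p_k=(0,0,\mu_ke).$$

Here $X=\mathrm{diag}(x_i)$, $Z=\mathrm{diag}(z_i)$ and $e=(1,\dots,1)^T$.

Suppose that $f$ and $g$ have Lipschitz continuous second derivatives. Let $w^*$ be a Karush-Kuhn-Tucker point satisfying linear independence of the active gradients, strict complementarity and second order sufficiency. These are assumptions (A1)–(A4) of [13], and they imply that $\nabla r(w^*)$ is nonsingular [13, Lemma 2]. Theorem 1(b) therefore gives the following.

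**Corollary 2** *Suppose that (A1)–(A4) hold, and that $\nabla_x^2L(w^*)$ is positive definite if (1.3) is used. Let $\mu_k$ be nonincreasing with limit zero. Let $x$, $y$ and $z$ have step sizes $\alpha_{xk},\alpha_{yk},\alpha_{zk}\in(0,1]$, each sequence having an infinite sum. If $\|w_0-w^*\|$, $\mu_0$ and $\|G_0-\nabla_x^2L(w^*)\|$ are below a positive threshold depending only on the problem, then $w_k\to w^*$.* □

The use of one step size for all components of $x$ is essential here. Consider

$$\text{minimize }\ \tfrac12\|x-e\|^2\quad\text{subject to}\quad\tfrac32-\tfrac12x_1^2-x_2=0,\quad x\ge0,\quad x\in R^2 .\tag{4.1}$$

The point $x^*=e$, $y^*=0$, $z^*=0$ satisfies (A1)–(A4), and $\nabla_x^2L(w^*)=I$.

**Theorem 3** *For every $\eta\in(0,1]$ and $\delta\in(0,1/2]$ there are $A,\rho_0>0$ with the following property. Let $A\sqrt\alpha\le\varepsilon\le\rho_0$, and let $\mu_k\in[0,\varepsilon^2]$ be arbitrary. Then there are initial data with $\|w_0-w^*\|\le2\varepsilon$ and $\|G_0-I\|=\delta$, and $(\alpha,\eta)$-admissible step sizes, for which the method applied to (4.1) is well defined and*

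$$x_k>0,\quad z_k>0\ \text{ for all }k,\qquad\liminf_{k\to\infty}\|x_k-x^*\|\ge\rho_0/2 .$$

*The matrices $G_k$ are bounded and uniformly positive definite.*

Proof. Put $u=x-e$ and $v=y$, so that (3.1) holds. Fix

$$\beta=10^{-4}\eta^2,\quad\chi_1=\frac\pi4-\beta,\quad d_1=1-\beta^2,\quad d_0=\min\{\delta,\beta^2/10\},\quad\mathbf b=\mathbf t(3\pi/4).$$

Start from $u=\varepsilon\mathbf t(\chi_1)$, $v=0$, $z=\varepsilon^2e$, $d=\delta$ and $\theta=\chi_1$. The step size of $z$ is always $1/2$. The linear system in Step 1 reads

$$\begin{aligned}G\Delta u+V(1+u_1,1)^T&=-u+z+\Delta z,\\(1+u_1)U_1+U_2&=u_1^2/2,\\z_i+\Delta z_i&=(\mu-z_i\Delta u_i)/x_i .\end{aligned}$$

Let $\rho\ge\varepsilon$ be small. Suppose that $u,v=O(\rho)$, that $0<z_i\le4\varepsilon^2$, and that $0\le d\le(1+d_1)/2$. After elimination of $\Delta z$, the coefficient matrix is an $O(\rho)$ perturbation of a uniformly nonsingular one. With $\sigma=\theta-\pi/4$, the solution is

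$$U=\lambda\cos\sigma\,\mathbf b+O(\rho^2),\qquad V=-\frac{\lambda\sin\sigma}{\sqrt2}+O(\rho^2),\qquad\lambda=\frac{d\|u\|\sin\tau}{1-d\cos^2\sigma}.\tag{4.2}$$

In particular, $x_+>0$ and $0<(z_+)_i\le\frac34z_i+\mu$, so the bounds on $z$ persist.

We choose $\gamma$, $h$, $\rho_0$ and $1/A$ small, in this order, and $o(1)$ refers to these choices. We consider $\varepsilon\le\rho\le2\rho_0$. Then (3.6) holds, and the errors in (4.2) are $o(\rho h)$. The product $-\sin(\chi_0-\pi/4)\sin2\chi_0$ is positive at $\chi_0=\chi_1$ and near $\chi_0=3\pi/4$. Hence (3.7) holds, and Lemma 4 applies, at both angles.

Suppose that the state is aligned, with $u=\rho\mathbf t(\chi_1)$ and $d_0\le d\le d_1$. Put $\rho'=\min\{3\rho,2\rho_0\}$. We construct steps leading to another such state, with $0.9\rho'\le\|u\|\le\rho'$.

*Stage 1: moving away from the solution.* Apply Lemma 4, and then take a short step with $\theta_+=\pi/4$, which (3.5) allows. By (3.4), $\beta^2-o(1)\le1-d\le2\beta^2$. Since $\sigma=0$ and $\tau=\beta+o(1)$, (4.2) gives

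$$U=M\rho\,\mathbf b+o(\rho),\qquad 1/(3\beta)\le M\le2/\beta .$$

Take the step with $\alpha_1=\alpha_2=1$. It is $s=\rho\{M\mathbf b-\mathbf t(\chi_1)\}+o(\rho)$, and so $\beta/3\le|\cos\Delta\theta|\le4\beta$.

*Stage 2: alignment.* Now $\chi=3\pi/4+o(1)$. At such a point, (4.2) reduces to

$$U=-\Gamma u+o(\rho),\qquad\Gamma=\frac{d\sin^2\tau}{1-d\sin^2\tau}\ge0 .\tag{4.3}$$

We may therefore take two short steps with $\theta_+=\chi$, the second with $\alpha_v=1$. The first has $\sin^2\Delta\theta\le25\beta^2$. The second starts from $\tau=0$ and so gives $v=O(\rho^2)$. The state is now aligned, and (3.4) gives $\beta^2/10\le d\le d_1$.

*Stage 3: returning to the initial ray.* Apply Lemma 4 again, and take a short step with $\theta_+=3\pi/4+\eta/12$. Then $d\ge1/2$, and (4.3) holds with $\eta^2/400\le\Gamma\le1/100$. The step sizes that lead exactly to $u_+=\rho'\mathbf t(\chi_1)$ are

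$$\alpha_i=\frac{1-(u_+)_i/u_i+o(1)}{1+\Gamma},\qquad\text{where }\ |(u_+)_i/u_i|\le13\beta .$$

Since $14\beta\le\Gamma$, they lie in $[1/2,1]$. The smaller is at least $1-28\beta\ge1-\eta$ times the larger. We take this step. It is $s=\rho'\mathbf t(\chi_1)-M\rho\,\mathbf b+o(\rho)$, and it leaves $d\ge1/4$.

*Stage 4: alignment.* Now $|\cos\sigma|\le9\beta+o(1)$, so $\|U\|\le10\beta\|u\|$ by (4.2). Hence (3.5) again allows two short steps with $\theta_+=\chi=\chi_1$, the second with $\alpha_v=1$. With $s$ as in Stage 3, the first of them has

$$|\cos\Delta\theta|=\frac{|s^T\mathbf t(\chi_1)|}{\|s\|}=\frac{\rho'+M\rho\sin\beta}{\|s\|}+o(1).$$

This lies between $\sin\beta-o(1)$ and $11\beta$. By (3.4), the final state has $\beta^2/10\le d\le d_1$. It is aligned and has $0.9\rho'\le\|u\|\le\rho'$, as required.

Repeat this construction. The values of $\rho$ stay in $[\varepsilon,2\rho_0]$ and are eventually at least $1.8\rho_0$. During each repetition, $\|u\|\ge\rho/2$ and $0\le d\le(1+d_1)/2$. This proves the theorem. □

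For nonincreasing $\mu_k\to0$ and small $\delta$, Theorem 1 excludes such runs when $\varepsilon$ is below a constant multiple of $\sqrt\alpha$. Thus $\sqrt\alpha$ is the exact order of the radius for (4.1) for each fixed $\eta>0$. The constants in Theorem 3 depend on $\eta$; sharpness uniformly in $\eta$ has been proved only for system (3.8).

## Appendix: Proofs of Lemmas 1 and 3

Both updates are invariant under orthogonal changes of variables and under a common scaling of $s$ and $q$. We may therefore take $s=e_1$ and write

$$G=\begin{pmatrix}a&b^T\\b&D\end{pmatrix},\qquad q=\begin{pmatrix}\bar a\\\bar b\end{pmatrix}.$$

For both updates, the first column of $G_+$ is $q$. Update (1.2) has $D_+=D$, while (1.3) has

$$D_+=D-\frac{bb^T}a+\frac{\bar b\bar b^T}{\bar a}+\phi a\Big(\frac{\bar b}{\bar a}-\frac ba\Big)\Big(\frac{\bar b}{\bar a}-\frac ba\Big)^T.\tag{A.1}$$

**Proof of Lemma 1.** Before the update, the first row and column contribute at least $\|(G-R)e_1\|^2$ to $\|G-R\|_F^2$. Afterwards they contribute at most $\|\bar H-R\|_F^2$. For (1.2), nothing else changes.

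Update (1.3) is invariant under all linear changes of variables, so we may first arrange that $R=I$. By (A.1), $D_+-D=O(\|b\|^2+\|\bar b\|^2)$. If $\mathcal N$ is small, then $D-I$ is small, and

$$\|D_+-I\|_F^2\le\|D-I\|_F^2+\tfrac12(\|b\|^2+\|\bar b\|^2).$$

In both cases, in the transformed variables,

$$\Phi(G_+,R)\le\Phi(G,R)-\tfrac12\|(G-R)e_1\|^2+2\|\bar H-R\|_F^2 .$$

Finally, $\|Ge_1-q\|^2\le2\|(G-R)e_1\|^2+2\|\bar H-R\|^2$. Returning to the original variables changes only the constants. □

**Proof of Lemma 3.** For (1.2), the identity $D_+=D$ gives

$$\Psi=1+v\sin^2\theta-d,\qquad\Psi_+=1+v\sin^2\theta_+-d\cos^2\Delta\theta=1+v_+\sin^2\theta_+-d_+ .$$

All the assertions follow from these identities.

For (1.3), we have $\mathbf t^TG\mathbf t=1+v\cos^2\theta$ and $\exp\Psi=(1+v)/(1+v\cos^2\theta)-d$. This proves $\Psi=\psi(d)+O(|v|)$. In the basis $\mathbf t(\theta_+),\mathbf n(\theta_+)$, formula (A.1) gives

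$$\exp\Psi_+=\frac{\det G}a+\phi a\Big(\frac{\bar b}{\bar a}-\frac ba\Big)^2,\qquad a=1+v\cos^2\theta_+-d\sin^2\Delta\theta .\tag{A.2}$$

By (3.2), $(G-H(v_+))\mathbf t(\theta_+)=O(|\Delta\theta|+|v_+-v|)$. Therefore

$$\Psi_+-\Psi=\log(1+v\cos^2\theta)-\log(1+v\cos^2\theta_+)+O\big((\Delta\theta)^2+(v_+-v)^2\big),$$

which implies (3.3). At $v=v_+=0$, formula (A.2) becomes

$$d_+=d\cos^2\Delta\theta\ \frac{1-\phi d\sin^2\Delta\theta}{1-d\sin^2\Delta\theta}.$$

The right-hand side is nonincreasing in $\phi$. The values $\phi=1$ and $\phi=0$ give the two bounds in (3.4). Since (A.2) is smooth in $v$ and $v_+$, the error for general $v,v_+$ is $O(|v|+|v_+|)$. □
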